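\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Modulus of averagedness of products of projections from two commuting families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The modulus of averagedness of a product of two orthogonal projections onto proper
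subspaces is a function of their Friedrichs angle, and it never exceeds $2/3$. We ask how
much of this control survives for $m$ projections. Given a matrix of upper bounds on the
pairwise Friedrichs cosines, with unit diagonal and largest eigenvalue $\lambda$, we show
that the modulus is at most $\lambda/(1+\lambda)$. For an irreducible matrix, this is
optimal exactly when the matrix is positive semidefinite. Our main result treats a basic
indefinite case, in which the two subspaces are replaced by two families of commuting
projections. The worst modulus of a product of length $m$ is then
$1-\Theta((\log m)^2/m)$, and the same holds for any fixed number $r\geq2$ of families.
The lower bound on the modulus is an explicit example in dimension at most $3m/2$. The
matching upper bound holds in every Hilbert space and rests on a discrete Marcinkiewicz
integral.
\end{abstract}

\section{Introduction}

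In this paper,
$$
X\neq\{0\}\text{ is a real Hilbert space, and }U_1,\ldots,U_m\text{ are closed linear subspaces of }X.
$$
We write $P_U$ for the orthogonal projection onto a closed subspace $U$, and we abbreviate
$P_t:=P_{U_t}$ and $Q_t:=\Id-P_t$. All logarithms are to base $2$. Two notions are central.

\begin{definition}[modulus of averagedness; see \cite{BBM,LSW}]
A mapping $T:X\to X$ is $k$-averaged, where $k\in[0,1]$, if $T=(1-k)\Id+kN$ with $N$
nonexpansive. For nonexpansive $T$, the infimum of all such $k$ is called the modulus of
averagedness and is denoted by $k(T)$.
\end{definition}

\begin{definition}[angles; see \cite{Dangle}]
For closed subspaces $U,V$ of $X$, the Dixmier cosine is $c_D(U,V):=\|P_UP_V\|$. The
Friedrichs cosine is $c_F(U,V):=c_D(U\cap W^\perp,V\cap W^\perp)$, where $W:=U\cap V$.
\end{definition}

Bauschke, Bendit and Moursi \cite[Corollary~3.3]{BBM} proved that, unless $U=V=X$,
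\begin{equation}\label{e:two}
k(P_VP_U)=\frac{1+c_F(U,V)}{2+c_F(U,V)}\leq\frac23 .
\end{equation}
Luo, Song and Wang \cite{LSW} found formulae for the modulus of a matrix, and combined them
with \eqref{e:two} to compute both angles between two subspaces. It is natural to ask how
far this link between modulus and angles extends beyond two subspaces.

No identity like \eqref{e:two} holds for three. Indeed, $U_3=\{0\}$ and $U_3=X$ both have
Friedrichs cosine $0$ with every subspace, but the first gives $k(P_3P_2P_1)=1/2$ and the
second gives $k(P_2P_1)$. We therefore look for the best \emph{bound} on the modulus that
the angles allow. With no information on the angles, the composition rule of
Ogura and Yamada \cite{OY} (see also \cite{CY}) gives
\begin{equation}\label{e:OY}
k(P_m\cdots P_1)\leq\frac{m}{m+1}.
\end{equation}

Two projections commute exactly when their Friedrichs cosine is $0$, and a product of
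commuting projections is again a projection. This suggests the following mild enlargement
of the setting of \eqref{e:two}.

\begin{definition}[commuting families]
The subspaces $U_1,\ldots,U_m$ form $r$ commuting families if $\{1,\ldots,m\}$ can be
partitioned into at most $r$ classes so that $c_F(U_s,U_t)=0$ whenever $s$ and $t$ are in
the same class. We denote by $K_r(m)$ the supremum of $k(P_m\cdots P_1)$ over all $X$ and
all such subspaces.
\end{definition}

In $\RR^n$, two commuting families consist of coordinate subspaces with respect to two
orthonormal bases. If one family is applied first and the other afterwards, then
\eqref{e:two} gives a modulus of at most $2/3$. The question is what happens when the
families are interleaved.

\emph{Our main result is that, for all $r\geq2$ and $m\geq2$,
\begin{equation}\label{e:main}
\frac{1}{4\cdot10^6\,r}\cdot\frac{(\log m)^2}{m}\;\leq\;1-K_r(m)\;\leq\;38\cdot\frac{(\log m)^2}{m}.
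\end{equation}
Thus the bound $2/3$ fails almost as badly as \eqref{e:OY} permits: for fixed $r\geq 2$,
the gap $1/(m+1)$ in \eqref{e:OY} can be enlarged by a factor of order $(\log m)^2$, and by
no more. We also extend \eqref{e:two} to $m$ subspaces as an eigenvalue estimate, and
determine the irreducible matrices of cosine bounds for which that estimate is optimal.}

The closest earlier work concerns norm convergence of infinite products of projections.
There, a bound on the modulus appears as an estimate of the squared displacement by the sum
of the squared steps (see Lemma~\ref{l:steps}). Sakai \cite{Sakai} proved such an estimate
for quasiperiodic products, and Kirchheim, Kopeck\'a and M\"uller \cite{KKM} studied
products of projections onto a fixed number of lines. The divergence examples of
Paszkiewicz \cite{Pas}, Kopeck\'a and M\"uller \cite{KM}, and Kopeck\'a and Paszkiewicz
\cite{KP} show that no uniform estimate exists in general. In particular,
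\cite[Lemma~2.1]{KP} uses a plane and a nested chain of subspaces to send a unit vector
close to an orthogonal unit vector. These are two commuting families, so it follows from
that lemma that $K_2(m)\to1$. The length of the product is not estimated there. To our
knowledge, neither inequality in \eqref{e:main} was known, and \eqref{e:OY} was the best
available upper bound on $K_2(m)$. Angles between several subspaces have been used to
establish regularity and convergence rates in \cite{BGM,Kas,Opp}; those papers do not treat
the modulus.

Section~\ref{s:aux} expresses the modulus through the steps of a trajectory.
Section~\ref{s:angles} contains the eigenvalue estimate. In Section~\ref{s:example} we
construct two commuting families with a large modulus, and in Section~\ref{s:upper} we prove
that the construction has the optimal order. The last two sections do not depend on the
results of Section~\ref{s:angles}.

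\section{Auxiliary results}\label{s:aux}

We need two standard properties of the Friedrichs angle and two classical inequalities.

\begin{fact}[{see \cite{Dangle} and \cite[Chapter~9]{Dbook}}]\label{f:angle}
Let $U,V$ be closed subspaces of $X$. Then:
\begin{enumerate}
\item $c_F(U,V)=\|P_UP_V-P_{U\cap V}\|$, and this is $0$ if and only if $P_UP_V=P_VP_U$.
\item $c_F(U^\perp,V^\perp)=c_F(U,V)$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:hardy}
Let $(\varphi_s)_{s\in\ZZ}$ be a nonnegative square-summable sequence. Then:
\begin{enumerate}
\item \textup{(Hardy \cite[Theorem~326]{HLP})}
$\sum_{n\geq1}\big(\frac1n\sum_{s=1}^n\varphi_s\big)^2\leq4\sum_{s\geq1}\varphi_s^2$.
\item \textup{(Hardy--Littlewood \cite{HL})} The one-sided maximal function
$M\varphi(s):=\sup_{L\geq1}\frac1L\sum_{n=1}^L\varphi_{s-n}$ satisfies
$\sum_{s}M\varphi(s)^2\leq4\sum_s\varphi_s^2$.
\end{enumerate}
\end{fact}

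The \emph{trajectory} of a point $x_0\in X$ and its \emph{steps} are defined by
$$
x_t:=P_tx_{t-1},\qquad d_t:=x_{t-1}-x_t=Q_tx_{t-1}\qquad(1\leq t\leq m).
$$
Note that $x_t\in U_t$ and $d_t\in U_t^\perp$, and that these two conditions characterize
$x_t$ once $x_{t-1}$ is given.

\begin{lemma}[modulus via steps]\label{l:steps}
Let $T:=P_m\cdots P_1$, and let $\nu(T)$ be the least $\nu\geq0$ such that every trajectory
satisfies
\begin{equation}\label{e:nu}
\|x_0-x_m\|^2\leq\nu\sum_{t=1}^m\|d_t\|^2 .
\end{equation}
Then $k(T)=\nu(T)/(1+\nu(T))$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{e:nu} holds with $\nu=m$. For $k\in(0,1)$, the
linear mapping $T$ is $k$-averaged if and only if
$$
(\forall x\in X)\quad\|x-Tx\|^2\leq\frac{k}{1-k}\big(\|x\|^2-\|Tx\|^2\big);
$$
see \cite[Proposition~4.35]{BC}. Pythagoras' theorem gives
$\|x_0\|^2-\|x_m\|^2=\sum_t\|d_t\|^2$. Hence $T$ is $k$-averaged if and only if
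$k/(1-k)\geq\nu(T)$.
\end{proof}

When the orthogonal complements are independent, the modulus has a closed form.

\begin{proposition}\label{p:independent}
We have $\nu(P_m\cdots P_1)\leq\|Q_1+\cdots+Q_m\|$. Equality holds if $X$ is
finite-dimensional and the sum $U_1^\perp+\cdots+U_m^\perp$ is direct.
\end{proposition}

\begin{proof}
Define $S:U_1^\perp\times\cdots\times U_m^\perp\to X$ by $S(d_1,\ldots,d_m):=\sum_td_t$.
Then $S^*x=(Q_1x,\ldots,Q_mx)$, so $\|S\|^2=\|SS^*\|=\|\sum_tQ_t\|$. This proves the
inequality. Under the additional assumptions $S$ is injective and $S^*$ is surjective. Given
arbitrary $d_t\in U_t^\perp$, we may then choose $x_0$ with $Q_tx_0=Q_t(d_1+\cdots+d_t)$
for every $t$. By induction on $t$, the trajectory of $x_0$ has the steps $d_t$. Therefore
$\nu(P_m\cdots P_1)=\|S\|^2$.
\end{proof}

\begin{remark}\label{r:dixmier}
Suppose that the indices are split into two classes, and that the \emph{Dixmier} cosine
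$c_D(U_s^\perp,U_t^\perp)$ is $0$ for all distinct $s,t$ in the same class. Then
$\|\sum_tQ_t\|\leq2$, so the modulus is at most $2/3$ for every order of the factors. The
growth in \eqref{e:main} is thus caused by the intersections $U_s^\perp\cap U_t^\perp$,
which the Friedrichs angle ignores.
\end{remark}

\section{Angles between several subspaces}\label{s:angles}

By a \emph{cosine matrix} we mean a symmetric $m\times m$ matrix $C=(c_{ij})$ with entries
in $[0,1]$ and unit diagonal. Let $\kappa(C)$ be the supremum of $k(P_m\cdots P_1)$ over
all $X$ and all subspaces such that
\begin{equation}\label{e:constraints}
c_F(U_i,U_j)\leq c_{ij}\qquad(i\neq j).
\end{equation}
The recursion in the next proof refines the argument that Anshu, Arad and Vidick
\cite[Lemma~2]{AAV} gave for the detectability lemma, where one only distinguishes commuting
from noncommuting pairs.

\begin{theorem}[\textbf{modulus via the cosine matrix}]\label{t:perron}
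Let $C$ be a cosine matrix and let $\lambda:=\lambda_{\max}(C)$. Then:
\begin{enumerate}
\item $\kappa(C)\leq\lambda/(1+\lambda)$.
\item If $C$ is positive semidefinite, then $\kappa(C)=\lambda/(1+\lambda)$.
\item If $C$ is irreducible and not positive semidefinite, then
$\kappa(C)<\lambda/(1+\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Assume \eqref{e:constraints} and consider a trajectory. Put $a_i:=\|d_i\|$, and
$u_{ij}:=Q_ix_j$ for $i\leq j$, so that $u_{ii}=0$. For $i<j$, let
$W:=U_i^\perp\cap U_j^\perp$ and $w_{ij}:=P_Wx_{j-1}$. Since $P_WQ_i=P_WQ_j=P_W$, we have
$w_{ij}=P_Wd_j=P_Wu_{i,j-1}$. By Fact~\ref{f:angle},
\begin{equation}\label{e:cos}
\|Q_id_j-w_{ij}\|=\|(Q_iQ_j-P_W)d_j\|\leq c_{ij}a_j .
\end{equation}
From $u_{ij}=(u_{i,j-1}-w_{ij})-(Q_id_j-w_{ij})$ we now obtain
\begin{equation}\label{e:rec}
\|u_{ij}\|\leq\sqrt{\|u_{i,j-1}\|^2-\|w_{ij}\|^2}+c_{ij}a_j .
\end{equation}
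In particular, $\|u_{im}\|\leq\sum_{j>i}c_{ij}a_j$. Moreover,
$\sum_{j>i}\scal{d_i}{d_j}=\scal{d_i}{x_i-x_m}=-\scal{d_i}{u_{im}}$. Hence
\begin{equation}\label{e:chain}
\Big\|\sum_id_i\Big\|^2\leq\sum_ia_i^2+2\sum_ia_i\|u_{im}\|\leq\scal{a}{Ca}\leq\lambda\|a\|^2 ,
\end{equation}
and Lemma~\ref{l:steps} applies.

(ii): If $C$ is positive definite, take a basis $f_1,\ldots,f_m$ of $\RR^m$ with Gram
matrix $C$, and put $U_i:=\{f_i\}^\perp$. Then $c_F(U_i,U_j)=c_{ij}$ for $i\neq j$, and
$\|\sum_iQ_i\|=\lambda$. Proposition~\ref{p:independent} gives
$\nu(P_m\cdots P_1)=\lambda$. If $C$ is only positive semidefinite, apply this to
$(1-\varepsilon)C+\varepsilon\Id$ and let $\varepsilon\to0^+$.

(iii): Let $C$ be irreducible with $\kappa(C)=\lambda/(1+\lambda)$. Choose a sequence of
configurations satisfying \eqref{e:constraints}, and of trajectories, with $\|a\|=1$ and
$\|\sum_id_i\|^2\to\lambda$. The numbers $a_i$, $\|u_{ij}\|$, $\|w_{ij}\|$ and
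$\scal{d_i}{d_j}$ are bounded, so we may assume that they converge. In the limit, equality
holds throughout \eqref{e:chain}. Thus $\bar a:=\lim a$ is a nonnegative eigenvector for
$\lambda$, and all its entries are positive because $C$ is irreducible. It follows that
$\|u_{im}\|\to\sum_{j>i}c_{ij}\bar a_j$ for every $i$. In view of \eqref{e:rec}, this
forces $\|w_{ij}\|\to0$ for all $i<j$. By \eqref{e:cos}, the numbers
$G_{ij}:=\lim\scal{d_i}{d_j}$ then satisfy $G_{ij}\leq c_{ij}\bar a_i\bar a_j$. The sum of
either side over all $i,j$ is $\lambda$, so $G_{ij}=c_{ij}\bar a_i\bar a_j$. As $G$ is
positive semidefinite, so is $C$.
\end{proof}

\begin{example}
If all off-diagonal entries of $C$ equal $c$, then $C$ is positive semidefinite and
$$
\kappa(C)=\frac{1+(m-1)c}{2+(m-1)c}.
$$
This is the value in \eqref{e:two} when $m=2$, and the value in \eqref{e:OY} when $c=1$.
\end{example}

\begin{example}\label{ex:alternating}
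Let $C_m$ be the cosine matrix whose off-diagonal entries are $0$ when $i-j$ is even and
$1$ when $i-j$ is odd. It describes two commuting families used alternately, and it is
indefinite for $m\geq3$. Since
$\lambda_{\max}(C_m)=1+\sqrt{\lfloor m/2\rfloor\lceil m/2\rceil}$,
Theorem~\ref{t:perron} only shows that $1-\kappa(C_m)$ is at least of order $1/m$. The true
order is found in Theorem~\ref{t:main}.
\end{example}

\section{Two commuting families with a large modulus}\label{s:example}

The idea of the construction is mechanical. Think of the coordinates of a point as the
positions of beads placed at the nodes of a binary tree, and of a linear constraint as a
rigid link between a bead and its parent. We pull on each leaf in turn, and the links on the
path above that leaf drag the root along. Every pull moves the root in the same direction,
while each path has only logarithmic length. Links of odd depth go into one family, and
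links of even depth into the other. An extra coordinate at each inner node makes the links
to its two children orthogonal, and the other family keeps resetting that coordinate to zero.

\subsection{The subspaces}

Fix an integer $J\geq1$ and put $N:=2^J$. A \emph{node} is a word $v$ in the letters $\pm1$
of length $|v|\leq J$. The empty word is the root $o$, and the $N$ words of length $J$ are
the leaves. For $v\neq o$, let $\sigma(v)$ be the last letter of $v$, and let $v'$ be the
parent of $v$, obtained by deleting that letter. Let $X$ have the orthonormal basis
$$
\{p_v\mid |v|\leq J\}\cup\{q_v\mid |v|<J\},
$$
so that $\dim X=3N-2$. Put $\alpha_1:=1/\sqrt J$ and $\alpha_i:=1$ for $i\geq2$, and define
$$
f_v:=\alpha_{|v|}\big(p_{v'}+\sigma(v)q_{v'}\big)-p_v\qquad(v\neq o).
$$
Number the leaves from $1$ to $N$ in lexicographic order. We say that $v\neq o$ is
\emph{active at time} $t\in\{1,\ldots,2N\}$ if $|v|\equiv t\pmod2$ and $v$ is an initial
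segment of leaf number $\lceil t/2\rceil$. The leaves that begin with $v$ are consecutive,
so the times at which $v$ is active form a nonempty arithmetic progression with difference
$2$. Each leaf is active exactly once. Finally, set
\begin{equation}\label{e:Ut}
U_t:=\Big(\{f_v\mid v\text{ is active at time }t\}\cup\{q_w\mid |w|<J,\ |w|\equiv t\ (\mathrm{mod}\ 2)\}\Big)^\perp .
\end{equation}

\begin{lemma}\label{l:commute}
If $s\equiv t\pmod 2$, then $P_sP_t=P_tP_s$.
\end{lemma}

\begin{proof}
Fix a parity, and let $\mathcal B$ consist of all vectors $f_v$ and $q_w$ for which $|v|$
and $|w|$ have that parity. Two distinct vectors $f_v,f_w\in\mathcal B$ involve a common
basis vector only if $v'=w'$, and then
$\scal{f_v}{f_w}=\alpha_{|v|}^2(1+\sigma(v)\sigma(w))=0$. Also $\scal{f_v}{q_w}=0$ for
$f_v,q_w\in\mathcal B$, because $w\neq v'$. Hence $\mathcal B$ is an orthogonal system. For
every $t$ of the given parity, $U_t^\perp$ is spanned by a subset of $\mathcal B$.
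\end{proof}

\subsection{The trajectory}

\begin{theorem}[\textbf{lower bound}]\label{t:lower}
The subspaces \eqref{e:Ut} satisfy
$$
\nu(P_{2N}\cdots P_1)\geq\frac{3N}{28J^2}.
$$
\end{theorem}

\begin{proof}
We prescribe the steps first and choose the starting point afterwards. Let $\Pi$ be the
projection onto the span of the vectors $q_w$, and let $\tau_i:=J+i-1$ for $1\leq i\leq J$.
Put $g_0:=0$ and, for $1\leq t\leq2N$,
$$
g_t:=\sum_{v\text{ active at time }t}\tau_{|v|}f_v,\qquad d_t:=g_t-\Pi g_{t-1}.
$$
The vector $\Pi g_t$ only involves $q_w$ with $|w|\not\equiv t\pmod2$. Thus
$d_t\in U_t^\perp$, and $g_t$ is orthogonal to $\Pi g_{t-1}$. For a point $x_0$ with
$\Pi x_0=0$, still to be chosen, set
\begin{equation}\label{e:xt}
x_t:=x_0-\sum_{s=1}^td_s=x_0-\Pi g_t-\sum_{s=1}^t(\Id-\Pi)g_s .
\end{equation}
Then $\Pi x_t=-\Pi g_t$, so
\begin{equation}\label{e:locks}
\scal{x_t}{q_w}=0\quad\text{whenever }|w|\equiv t\pmod2 .
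\end{equation}

\emph{Step 1: if $v$ is active at times $t-2$ and $t$, then $\scal{x_{t-2}-x_t}{f_v}=0$.}
Let $i:=|v|$. Since $v$ is active twice, $i<J$. By \eqref{e:xt},
$$
x_{t-2}-x_t=\Pi(g_t-g_{t-2})+(\Id-\Pi)(g_{t-1}+g_t).
$$
The $q_{v'}$-coordinates of $g_t$ and $g_{t-2}$ both equal $\tau_i\alpha_i\sigma(v)$, so
the first summand is orthogonal to $f_v$. The leaf used at time $t-1$ is also used at time
$t-2$ or at time $t$, so it begins with $v$. Hence exactly one child of $v$ is active at
time $t-1$, and $v'$ is active at time $t-1$ if $i\geq2$. The $p_v$-coordinate of
$g_{t-1}+g_t$ is therefore $\tau_{i+1}-\tau_i=1$. Its $p_{v'}$-coordinate is
$\tau_i-\tau_{i-1}=1$ if $i\geq2$, and $\alpha_1\tau_1=\sqrt J$ if $i=1$. In both cases
this coordinate equals $1/\alpha_i$. The inner product of the second summand with $f_v$ is
thus $\alpha_i/\alpha_i-1=0$.

\emph{Step 2: the starting point.} Let $t(v)$ be the first time at which $v\neq o$ is
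active. Given $\Pi x_0=0$, the equation $\scal{x_{t(v)}}{f_v}=0$ reads
$$
\scal{x_0}{p_v}=\alpha_{|v|}\scal{x_0}{p_{v'}}-\sum_{s=1}^{t(v)}\scal{d_s}{f_v}.
$$
The vectors $d_s$ do not depend on $x_0$. We may thus put $\scal{x_0}{p_o}:=0$ and use this
equation to define the other coordinates of $x_0$, by recursion on $|v|$. By Step~1,
$\scal{x_t}{f_v}=0$ whenever $v$ is active at time $t$. Together with \eqref{e:locks}, this
gives $x_t\in U_t$. Since also $d_t\in U_t^\perp$, the sequence $(x_t)$ is the trajectory of
$x_0$.

\emph{Step 3: the estimate.} The $p_o$-coordinate of $d_t$ is $\sqrt J$ for odd $t$ and $0$
for even $t$. Hence
$$
\|x_0-x_{2N}\|^2\geq N^2J .
$$
For each $i$, a node of length $i$ is active at exactly $N$ times, and nodes active at the
same time have orthogonal vectors $f_v$. For $|v|=i$ we have $\|f_v\|^2=1+2\alpha_i^2$ and
$\|\Pi f_v\|^2=\alpha_i^2$. Therefore
$$
\sum_{t=1}^{2N}\|d_t\|^2\leq\sum_{t=1}^{2N}\big(\|g_t\|^2+\|\Pi g_t\|^2\big)
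=N\sum_{i=1}^J\tau_i^2(1+3\alpha_i^2)\leq4N\int_J^{2J}s^2\,ds=\frac{28}{3}NJ^3 .
$$
Dividing the two estimates completes the proof.
\end{proof}

\begin{remark}[hyperplanes]
Each $d_t$ above is a combination of at most $J$ vectors of one orthogonal system, and $x_t$
is orthogonal to these vectors. Projecting $x_{t-1}$ onto the corresponding hyperplanes, one
after another, leads to $x_t$ with the same sum of squared steps. We obtain a product $T$ of
at most $2NJ$ hyperplane projections with $\nu(T)\geq3N/(28J^2)$. So even $m$ Kaczmarz steps
with normals from just two orthonormal bases can have modulus $1-O((\log m)^3/m)$.
\end{remark}

\section{The matching estimate}\label{s:upper}

We measure the speed of a trajectory on every time scale. Let $y=(y_t)_{t\in\ZZ}$ be a
sequence in $X$ such that $y_{t-1}\neq y_t$ for only finitely many $t$. For an integer
$h\geq1$, put
$$
\Delta_h(y):=\frac1h\Big(\sum_{t\in\ZZ}\|y_t-y_{t+h}\|^2\Big)^{1/2}.
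$$
By Minkowski's inequality, $\Delta_{2h}(y)\leq\Delta_h(y)$. We will show that, along
trajectories of commuting families, $\Delta_h$ decays at least like $1/\log h$.

\subsection{Sequences with zeros}

The next lemma is a discrete, truncated form of the classical estimate for the Marcinkiewicz
integral of a closed set; see \cite[Chapter~I, \S2.3]{Stein}. What matters for us is that
the right side involves $\Delta_h$, and involves $\Delta_1$ only with a small factor.

\begin{lemma}\label{l:marc}
Let $y$ be as above, let $Z\subset\ZZ$ be a finite set on which $y$ vanishes, and let
$1\leq h\leq H$ be integers. Then
$$
\Bigg(\sum_{t\in Z}\bigg(\sum_{n\geq1}\frac{\|y_{t+n}\|}{\max\{n,H\}^2}\bigg)^2\Bigg)^{1/2}
\leq16\,\Delta_h(y)+12\sqrt{h/H}\,\Delta_1(y).
$$
\end{lemma}

\begin{proof}
We may assume $Z\neq\varnothing$. For $s>\min Z$, let $z(s)$ be the largest element of $Z$
that is smaller than $s$, and put
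$$
\rho(s):=\max\{s-z(s),H\},\qquad
R:=\bigg(\sum_{s>\min Z}\frac{\|y_s\|^2}{\rho(s)^2}\bigg)^{1/2}.
$$
We use twice that, for every integer $L\geq1$,
\begin{equation}\label{e:kernel}
\sum_{n\geq1}\max\{n,L\}^{-2}\leq2/L .
\end{equation}

\emph{Step 1: the left side is at most $4R$.} Let $\varphi\geq0$ be supported on $Z$, with
$\sum_t\varphi_t^2=1$. If $n\geq1$ and $\varphi_{s-n}\neq0$, then $n\geq s-z(s)$, and so
$\max\{n,H\}=\max\{n,\rho(s)\}$. The kernel $n\mapsto\max\{n,\rho(s)\}^{-2}$ is
nonincreasing. Summation by parts and \eqref{e:kernel} therefore give
$$
\sum_{n\geq1}\frac{\varphi_{s-n}}{\max\{n,H\}^2}\leq\frac{2M\varphi(s)}{\rho(s)} .
$$
By the Cauchy--Schwarz inequality and Fact~\ref{f:hardy}(ii),
$$
\sum_{t\in Z}\varphi_t\sum_{n\geq1}\frac{\|y_{t+n}\|}{\max\{n,H\}^2}
\leq2\sum_{s>\min Z}\frac{\|y_s\|}{\rho(s)}M\varphi(s)\leq4R .
$$
Now take the supremum over $\varphi$.

\emph{Step 2: $R\leq4\Delta_h(y)+3\sqrt{h/H}\,\Delta_1(y)$.} Put $z_1:=\min Z$ and
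$z_{i+1}:=\min\{z\in Z\mid z\geq z_i+H\}$, stopping when this set is empty and then setting
$z_{i+1}:=+\infty$. Let $I_i:=\{s\in\ZZ\mid z_i<s\leq z_{i+1}\}$. For $s\in I_i$ we have
$z(s)<z_i+H$, so $s-z_i<2\rho(s)$. Consequently,
\begin{equation}\label{e:rho}
\rho(s)\geq\tfrac12\max\{s-z_i,2H\}\qquad(s\in I_i).
\end{equation}
Let $\bar y_s:=\frac1h\sum_{n=0}^{h-1}y_{s+n}$ and $e_s:=y_s-\bar y_s$. Then
\begin{equation}\label{e:smooth}
\sum_s\|\bar y_{s-1}-\bar y_s\|^2=\Delta_h(y)^2,\qquad
\|e_s\|^2\leq h\sum_{n=1}^h\|y_{s+n-1}-y_{s+n}\|^2 .
\end{equation}
Since $y_{z_i}=0$, we can write
$$
y_s=(\bar y_s-\bar y_{z_i})+e_s-e_{z_i}\qquad(s\in I_i).
$$
We treat the three terms separately. By \eqref{e:rho}, \eqref{e:smooth} and
Fact~\ref{f:hardy}(i), applied on each $I_i$,
$$
\sum_i\sum_{s\in I_i}\frac{\|\bar y_s-\bar y_{z_i}\|^2}{\rho(s)^2}\leq16\,\Delta_h(y)^2 .
$$
By \eqref{e:smooth} and $\rho\geq H$,
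$$
\sum_{s>\min Z}\frac{\|e_s\|^2}{\rho(s)^2}\leq\frac{h^2}{H^2}\Delta_1(y)^2\leq\frac hH\Delta_1(y)^2 .
$$
Finally, \eqref{e:kernel} and \eqref{e:rho} give $\sum_{s\in I_i}\rho(s)^{-2}\leq4/H$. The
intervals $(z_i,z_i+h]$ are disjoint, so \eqref{e:smooth} yields
$$
\sum_i\sum_{s\in I_i}\frac{\|e_{z_i}\|^2}{\rho(s)^2}\leq\frac4H\sum_i\|e_{z_i}\|^2\leq\frac{4h}{H}\Delta_1(y)^2 .
$$
Minkowski's inequality completes Step~2, and the lemma follows.
\end{proof}

\subsection{Trajectories of commuting families}

Extend a trajectory to a sequence $\mathbf x=(x_t)_{t\in\ZZ}$ by setting $x_t:=x_0$ for
$t<0$ and $x_t:=x_m$ for $t>m$. Accordingly, $d_t:=0$ for $t\notin\{1,\ldots,m\}$, and
$\Delta_1(\mathbf x)^2=\sum_t\|d_t\|^2$.

\begin{lemma}\label{l:scales}
Suppose that $U_1,\ldots,U_m$ form $r$ commuting families. Let $\mathbf x$ be a trajectory
with $\Delta_1(\mathbf x)=1$, and put $b_j:=\Delta_{2^j}(\mathbf x)$. Then, for every
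integer $l\geq1$,
$$
\sum_{j\geq2l}b_j^2\leq\sqrt r\,\big(43\,b_l+34\cdot2^{-l/2}\big).
$$
\end{lemma}

\begin{proof}
For every integer $L\geq1$,
\begin{align*}
\sum_{t\in\ZZ}\|x_t-x_{t+L}\|^2
&=\sum_{t\in\ZZ}\|d_{t+1}+\cdots+d_{t+L}\|^2
=L+2\sum_{t=1}^m\sum_{n=1}^{L-1}(L-n)\scal{d_t}{d_{t+n}}\\
&=L+2\sum_{t=1}^m\sum_{n=1}^{L-1}\scal{d_t}{x_t-x_{t+n}}
=L-2\sum_{t=1}^m\sum_{n=1}^{L-1}\scal{d_t}{x_{t+n}},
\end{align*}
because $\scal{d_t}{x_t}=0$. Put $h:=2^l$ and $H:=4^l$. Take $L=2^j$, divide by $L^2$, and
sum over $j\geq2l$. This gives
\begin{equation}\label{e:identity}
\sum_{j\geq2l}b_j^2=\frac2H-2\sum_{t=1}^m\scal{d_t}{F_t},\qquad
F_t:=\sum_{n\geq1}w_nx_{t+n},
\end{equation}
where
$$
w_n:=\sum_{j\geq2l,\ 2^j>n}4^{-j}\leq\frac43\max\{n,H\}^{-2}.
$$
All series converge absolutely, since $\mathbf x$ is bounded.

Let $\Gamma\subseteq\{1,\ldots,m\}$ be one of the classes. For $Z\subseteq\Gamma$, define
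$$
E_Z:=\prod_{t\in Z}Q_t\prod_{t\in\Gamma\setminus Z}P_t .
$$
The factors commute by Fact~\ref{f:angle}(i). Thus the $E_Z$ are mutually orthogonal
projections with sum $\Id$, and $Q_t=\sum_{Z\ni t}E_Z$ for $t\in\Gamma$. In particular,
\begin{equation}\label{e:split}
\sum_{Z\subseteq\Gamma}\Delta_L(E_Z\mathbf x)^2=\Delta_L(\mathbf x)^2\qquad(L\geq1).
\end{equation}
The sequence $E_Z\mathbf x$ vanishes on $Z$, because $Q_tx_t=0$. Lemma~\ref{l:marc},
followed by Minkowski's inequality and \eqref{e:split}, yields
\begin{align*}
\sum_{t\in\Gamma}\|Q_tF_t\|^2=\sum_{Z\subseteq\Gamma}\sum_{t\in Z}\|E_ZF_t\|^2
&\leq\frac{16}{9}\sum_{Z\subseteq\Gamma}\Big(16\,\Delta_h(E_Z\mathbf x)+12\cdot2^{-l/2}\Delta_1(E_Z\mathbf x)\Big)^2\\
&\leq\frac{16}{9}\big(16\,b_l+12\cdot2^{-l/2}\big)^2 .
\end{align*}
Add these estimates over the classes, of which there are at most $r$. Since
$\scal{d_t}{F_t}=\scal{d_t}{Q_tF_t}$ and $\sum_t\|d_t\|^2=1$, the Cauchy--Schwarz inequality
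in \eqref{e:identity} gives
$$
\sum_{j\geq2l}b_j^2\leq\frac{2}{4^l}+\frac83\sqrt r\,\big(16\,b_l+12\cdot2^{-l/2}\big)
\leq\sqrt r\,\big(43\,b_l+34\cdot2^{-l/2}\big).\qedhere
$$
\end{proof}

Lemma~\ref{l:scales} improves itself under iteration. This is the source of the exponent
$2$ on the logarithm.

\begin{theorem}[\textbf{upper bound}]\label{t:upper}
Let $m\geq2$, and suppose that $U_1,\ldots,U_m$ form $r$ commuting families. Then
$$
\nu(P_m\cdots P_1)\leq32\cdot345^2\,\frac{rm}{(\log m)^2}.
$$
\end{theorem}

\begin{proof}
By homogeneity, it suffices to bound $\|x_0-x_m\|^2$ for trajectories with
$\Delta_1(\mathbf x)=1$. The numbers $b_j$ of Lemma~\ref{l:scales} are nonincreasing, and
$b_0=1$. We claim that
\begin{equation}\label{e:claim}
l\,b_l\leq345\sqrt r\qquad\text{for all }l\in\{1,4,4^2,\ldots\}.
\end{equation}
This is clear for $l=1$. Suppose that it holds for some power $l$ of $4$, and note that
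$l\,2^{-l/2}\leq1$ for such $l$. Since $2l\,b_{4l}^2\leq\sum_{j\geq2l}b_j^2$,
Lemma~\ref{l:scales} gives
$$
(4l\,b_{4l})^2\leq8l\sqrt r\,\big(43\,b_l+34\cdot2^{-l/2}\big)
\leq\sqrt r\,\big(344\cdot345\sqrt r+272\big)\leq345^2r .
$$
This proves \eqref{e:claim}.

Now let $l$ be the largest power of $4$ with $l\leq\log m$, and put $h:=2^l$. Then $h\leq m$
and $l>(\log m)/4$. We have
$$
x_0-x_m=\frac1h\sum_{t=1-h}^{m-1}(x_t-x_{t+h}),
$$
because each step occurs exactly $h$ times in the sum. The sum has fewer than $2m$ terms.
By the Cauchy--Schwarz inequality and \eqref{e:claim},
$$
\|x_0-x_m\|^2\leq2m\,b_l^2\leq\frac{2\cdot345^2\,rm}{l^2}\leq32\cdot345^2\,\frac{rm}{(\log m)^2}.\qedhere
$$
\end{proof}

\subsection{The worst modulus}

We can now prove \eqref{e:main}. The matrix $C_m$ is the one in
Example~\ref{ex:alternating}.

\begin{theorem}[\textbf{modulus for commuting families}]\label{t:main}
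For all integers $r\geq2$ and $m\geq2$,
$$
\frac{(\log m)^2}{4\cdot10^6\,rm}\leq1-K_r(m)\leq1-\kappa(C_m)\leq\frac{38(\log m)^2}{m}.
$$
The last inequality is witnessed by subspaces of a Euclidean space of dimension at most
$3m/2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:steps}, $1-k(T)=1/(1+\nu(T))$ for $T=P_m\cdots P_1$. We have
$32\cdot345^2=3\,808\,800$, and $m/(\log m)^2\geq1/2$ for $m\geq2$. For $r$ commuting
families, Theorem~\ref{t:upper} therefore gives
$1+\nu(T)\leq4\cdot10^6\,rm/(\log m)^2$. This is the first inequality. The second holds
because subspaces satisfying \eqref{e:constraints} for $C_m$ form two commuting families.

The third inequality is trivial for $m\leq3$, where its right side exceeds $1$. For
$m\geq4$, put $J:=\lfloor\log m\rfloor-1$ and $N:=2^J$, so that $2N\leq m<4N$. Take the
subspaces \eqref{e:Ut}, and let $U_t:=X$ for $2N<t\leq m$. Then $\dim X=3N-2\leq3m/2$. By
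Lemma~\ref{l:commute}, these subspaces satisfy \eqref{e:constraints} for $C_m$.
Theorem~\ref{t:lower} gives
$$
\nu(P_m\cdots P_1)\geq\frac{3N}{28J^2}\geq\frac{3m}{112(\log m)^2}\geq\frac{m}{38(\log m)^2}.\qedhere
$$
\end{proof}

The modulus determines how far a mapping can be over-relaxed without becoming expansive.
For two subspaces, \eqref{e:two} shows that the parameter $3/2$ is always admissible.

\begin{corollary}[\textbf{over-relaxation}]
Fix $r\geq2$. Let $\mu_r(m)$ be the largest $\mu$ such that
$(1-\mu)\Id+\mu P_m\cdots P_1$ is nonexpansive whenever $U_1,\ldots,U_m$ form $r$ commuting
families. Then $\mu_r(m)=1+\Theta((\log m)^2/m)$ as $m\to\infty$.
\end{corollary}

\begin{proof}
For $\mu\geq1$, the mapping $(1-\mu)\Id+\mu T$ is nonexpansive if and only if $T$ is
$(1/\mu)$-averaged, that is, $k(T)\leq1/\mu$. Hence $\mu_r(m)=1/K_r(m)$, and
Theorem~\ref{t:main} applies.
\end{proof}

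\begin{remark}
We have not optimized the constants. With the present ones, Theorem~\ref{t:upper} improves on
\eqref{e:OY} only for very large $m$. Theorem~\ref{t:main} gives the exact order in $m$ for
each fixed $r\geq2$, but it does not determine the dependence on $r$ when $r$ grows with $m$.
\end{remark}

\end{document}
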